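# On the convergence of rank-one multi-target Poisson regression with a fixed number of items

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the rank-one regression of $d$ Poisson targets on $n\ge2$ regressors, when the number $m$ of items is fixed and $d$ grows. The targets are independent. Each has its own intercept and loading, drawn from an unknown distribution on a known bounded square, with mean squared loading bounded away from zero. For every design of full rank, intercept included, the marginal maximum likelihood estimator of the shared coefficient direction is shown to converge. If $m=n+1$, or if the regressors take rational values, the minimax risk is $d^{-\Theta(\sqrt{\log\log\log d/\log\log d})}$, slower than any power of $d$. For almost every design with $m\ge n+2$, it is
$$d^{-1/2}\exp\{\Theta((\log d)^{1/(m-n)}(\log\log d)^{1-1/(m-n)})\}.$$
Thus one spare item in general position brings the rate close to $d^{-1/2}$, while no fixed number of such items reaches it. The same estimator attains both rates. With a moment estimator, the upper bounds extend to negative binomial targets of known dispersion.

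**Key words.** multi-target regression; reduced-rank Poisson regression; incidental parameters; minimax rate; Diophantine approximation

## 1. Introduction

Let $m$ items be described by regressor vectors $x_1,\dots,x_m\in\mathbb R^n$, the rows of a known matrix $X$. On these items one observes $d$ count targets:
$$Y_{ik}\sim\text{Poisson}\big(\exp(\mu_k+\alpha_k\,x_i'\omega)\big),\qquad i=1..m,\quad k=1..d.\tag{1}$$
The unit vector $\omega$ is shared by all targets, while the intercept $\mu_k$ and the loading $\alpha_k$, of either sign, are specific to target $k$. This is the rank-one Poisson case of reduced-rank generalized linear regression [17]. One can think of many neurons responding to a few stimuli, or of many genes counted in a few samples. We ask how accurately the direction of $\omega$ can be recovered by adding targets only.

Courrieu [7] argued that the rank-one linear regression estimate converges as $d$ grows, independently of $m$, and left open whether other reduced-rank approaches behave in this way. We take up that question for model (1).

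The difficulty is that each target brings two incidental parameters [14]. If the loadings were all equal, conditioning on the total count of each target would remove the intercepts [11]. With unknown loadings one must also condition on $\sum_iY_{ik}x_i'\omega$. For almost all $X$ and $\omega$, these two sums determine the whole count vector, and no information is left. For the same reason, there is no exact moment condition of the functional differencing type [1].

Convergence nevertheless holds, at a rate governed by the arithmetic of the design. Let $r$ be the dimension, *over the rational numbers*, of the span of the differences $x_i-x_1$. For a design of full rank, $n\le r\le m-1$. Set
$$\psi(d)=\sqrt{\frac{\log\log\log d}{\log\log d}},\qquad \varphi_\rho(d)=(\log d)^{1/\rho}(\log\log d)^{1-1/\rho}.$$
Under the boundedness and rank hypotheses H1 and H2 of Section 2, Theorems 1 and 2 give the following minimax risks.

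| Design | Minimax risk |
|---|---|
| $r=n$; in particular $m=n+1$, or $X$ rational | $d^{-\Theta(\psi(d))}$ |
| $r>n$, with the general position hypothesis H3 | $d^{-1/2}\exp\{\Theta(\varphi_{r-n+1}(d))\}$ |
| almost every $X$ with $m\ge n+2$ | $d^{-1/2}\exp\{\Theta(\varphi_{m-n}(d))\}$ |

These are worst cases over $\omega$. At almost every fixed pair $(X,\omega)$, the local rate is $d^{-1/2}\exp\{(\log d)^{1/(m-1)+o(1)}\}$. The failure of the rate $d^{-1/2}$ is therefore not confined to exceptional coefficients.

The closest results on Poisson factor models [5, 6] let both dimensions grow. Approximate functional differencing [10] and higher-order orthogonalization [2] reduce the incidental parameter bias, but do not determine an optimal rate for (1) with $m$ fixed. Kiefer and Wolfowitz [12] introduced the estimator that we use, and proved its consistency in identifiable models, without a rate. For binary responses, failures of identification or of the parametric rate with finitely many items are studied in [4, 8]. To our knowledge, no rate was known for (1) with $m$ fixed.

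Several of our tools are classical. We use a contrast between two items to obtain monotonicity, in the spirit of [13]. Polynomial approximation and moment matching are standard for mixtures [16], as is the two-point method [15]. The main new step is geometric. If two models nearly agree, the graph of a certain analytic function passes close to the vertices of many thin parallelograms. Each parallelogram forces a zero of the second derivative, and the design determines how many disjoint ones there are.

We write $A'$ for the transpose of $A$, and $\sin(w,\omega)$ for the sine of the angle between two lines, which is a metric. For $y\in\mathbb N^m$, we set $|y|=\sum y_i$ and $y!=\prod y_i!$. The set $\{|y|=j\}$ is called *layer* $j$. The letters $c,C$ denote positive constants that can change from line to line.

## 2. Statistical model and estimator

### 2.1 Statistical model

The counts in (1) are independent given the pairs $\theta_k=(\mu_k,\alpha_k)$. Fix known constants $0<b_0<B$. Let $\mathcal G$ be the set of probability distributions $G$ on $[-B,B]^2$ with $\int\alpha^2dG\ge b_0^2$. The last condition is a quantitative form of the requirement in [7] that the problem be "not insubstantial". We assume:

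**H1:** the $\theta_k$ are independent, with an unknown distribution $G\in\mathcal G$.

**H2:** $n\ge2$, and the matrix $[\mathbf 1_m,X]$ has rank $n+1$.

Number the items so that $x_2-x_1,\dots,x_{r+1}-x_1$ are rationally independent, and let $\Xi$ be the $n\times r$ matrix with these columns. Some results use a further hypothesis:

**H3:** there are $c,\gamma>0$ such that, for all linearly independent $D_1,\dots,D_n\in\mathbb Z^r$,
$$|\det(\Xi D_1,\dots,\Xi D_n)|\ge c\,\big(\max_l\|D_l\|_\infty\big)^{-\gamma}.$$

Constants can depend on $X$, $b_0$ and $B$. In statements about almost every pair $(X,\omega)$, they can also depend on $\omega$.

**Lemma 1.** *Let $m\ge n+1$. For Lebesgue-almost every $X$, one has $r=m-1$, and H3 holds.*

*Proof.* The first claim excludes countably many proper linear subspaces. For the second, we can take $\Xi$ standard Gaussian. If $\mathbf D$ is an integer $r\times n$ matrix of rank $n$, then $\det(\Xi\mathbf D)$ is distributed as $\det(\mathbf D'\mathbf D)^{1/2}\ge1$ times the determinant of a square standard Gaussian matrix. The modulus of the latter is a product of independent chi variables, so it has a finite moment of order $-1/2$. Hence $P(|\det\Xi\mathbf D|\le x)\le C\sqrt x$.

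There are at most $CT^{rn}$ matrices whose largest entry has modulus $T$. The Borel–Cantelli lemma with $\gamma=2(rn+2)$ leaves finitely many exceptions. Their determinants are almost surely nonzero, so they can be absorbed in $c$. □

### 2.2 The estimator

Put $\lambda_i=\exp(\mu+\alpha x_i'\omega)$ and $d\nu=\exp(-\sum_i\lambda_i)\,dG$. A target has the probability function
$$p_{\omega,G}(y)=\frac{M(y)}{y!},\qquad M(y)=\int\prod_i\lambda_i^{y_i}\,d\nu.\tag{2}$$
Let $(\hat\omega,\hat G)$ be a measurable maximizer of $\sum_k\log p_{\omega,G}(Y_{\cdot k})$ over the unit sphere and $\mathcal G$. It exists by compactness and continuity, and it uses neither $r$ nor H3.

**Lemma 2.** *Under H1, $E\|p_{\hat\omega,\hat G}-p_{\omega,G}\|_1^2\le C(\log d)^m/d$ for $d\ge 2$.*

*Proof.* Let $p$ be the true distribution and $p_d$ the empirical one. By definition, $\mathrm{KL}(p_d\|p_{\hat\omega,\hat G})\le\mathrm{KL}(p_d\|p)$. Pinsker's inequality therefore bounds the squared distance by $8\,\mathrm{KL}(p_d\|p)$. Jensen's inequality, under the law of $p_d(y)$ weighted by $p_d(y)/p(y)$, gives
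$$E\,\mathrm{KL}(p_d\|p)\le\sum_yp(y)\log\Big(1+\frac1{d\,p(y)}\Big)\le\sum_y\min\Big(\frac1d,\sqrt{\frac{p(y)}d}\Big).$$
At most $(1+\log d)^m$ terms have $|y|\le\log d$. The others contribute $O(1/d)$, since $p(y)\le C^{|y|}/|y|!$. □

## 3. Consistency of the estimator

We say that $(\omega,G)$ and $(\tilde\omega,\tilde G)$ are *$\eta$-close* if
$$|M(y)-\tilde M(y)|\le(|y|!)^2\,\eta\qquad\text{for all }y.\tag{3}$$
This holds whenever $\|p-\tilde p\|_1\le\eta$. In Sections 3.1–3.3 we consider two such pairs, with $\eta$ sufficiently small, and we write $L=\log(1/\eta)$. We use only three properties of $\nu$ and $\tilde\nu$: they are supported in a fixed square, their mass is at most one, and they give $\alpha^2$ an integral of at least $c$.

### 3.1 Reduction to increasing functions

Let $i_0$ and $i_1$ be items where $x_i'\omega$ is smallest and largest, and put $z=x_{i_1}-x_{i_0}$. By H2, $z'\omega\ge c$. The integral of $(\lambda_{i_1}-\lambda_{i_0})^2$ is at least $c$ in the first model, and at most $C(z'\tilde\omega)^2$ in the second. By (3), $|z'\tilde\omega|\ge c$ as well. Define
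$$w=\frac{\omega}{z'\omega},\qquad\tilde w=\frac{\tilde\omega}{z'\tilde\omega},\qquad u_i=(x_i-x_{i_0})'w,\qquad\tilde u_i=(x_i-x_{i_0})'\tilde w.$$
Both score vectors equal $0$ at $i_0$ and $1$ at $i_1$, and $0\le u_i\le1$. With $\delta=\|\tilde w-w\|$, we have
$$\sin(\tilde\omega,\omega)\le C\delta,\qquad\delta\le C\max_i|\tilde u_i-u_i|.$$

After a linear change of $(\mu,\alpha)$ in each model, $M(y)=\int e^{\mu|y|+\alpha u'y}d\nu$, and similarly for $\tilde M$. The three properties are preserved, with a fixed square $[-B_1,B_1]^2$. Set
$$f_j(s)=\int e^{\mu(j+1)+\alpha s}(e^\alpha-1)\,d\nu,\qquad g_j(s)=\int e^{\mu(j+1)+\alpha s}(e^\alpha-1)\,d\tilde\nu.$$
For $y$ in layer $j$, $f_j(u'y)$ is the difference between the values of $M$ obtained by adding one count to $y$ at $i_1$ and at $i_0$. Thus
$$|f_j(u'y)-g_j(\tilde u'y)|\le\eta_j:=2((j+1)!)^2\eta,\qquad|y|=j.\tag{4}$$

Since $\alpha(e^\alpha-1)\ge c\alpha^2$, the derivative $g_j'$ is the Laplace transform of a positive measure, whatever the signs of the loadings. For real $s,t$ with $|t|\le1/B_1$, this gives
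$$g_j'(s)\ge C^{-(j+1+|s|)},\qquad|g_j''(s)|\le B_1g_j'(s),\qquad|g_j'(s+\mathrm it)|\ge g_j'(s)/2.\tag{5}$$
We compare the two models through
$$h_j=(f_j-g_j)/g_j',\qquad W_j=(g_j')^3h_j''.$$
The function $W_j$ is a sum of products of three factors, each being a derivative of order at most three of $f_j-g_j$ or of $g_j$. It is therefore the Laplace transform of a signed measure on $[-3B_1,3B_1]$, of total variation at most $C^{j+1}$. Hence, for real $s$ and all $N\ge0$,
$$|W_j^{(N)}(s)|\le C^{j+1+N+|s|}.\tag{6}$$

**Lemma 3.** *There is $c>0$ such that, with $\bar\eta=\exp(-cL/\log L)$,*
$$|f_j(s)-g_j(s)|+|f_j'(s)-g_j'(s)|\le C^{j+1+|s|}\,\bar\eta$$
*for all $j$ and real $s$. Moreover, $\delta\le C\bar\eta$.*

*Proof.* The variables $z_0=e^\mu$ and $z_1=e^{\mu+\alpha}$ lie in $[1/A,A]$, with $A=e^{2B_1}$. The integrands defining $f_j$ and $f_j'$ are
$$z_0^{j-s}z_1^s(z_1-z_0)(\log z_1-\log z_0)^l,\qquad l=0,1.$$
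They are analytic and bounded by $C^{j+1+|s|}$ on the polydisc of centre $(A,A)$ and radius $A-1/(2A)$. Up to this factor, their Taylor polynomials of total degree $K$ have error at most $Ce^{-cK}$ on $[1/A,A]^2$, and monomial coefficients of total modulus at most $C^K$.

Take $K=\lfloor L/(4\log L)\rfloor$. By (3), the integrals of each such monomial under $\nu$ and $\tilde\nu$ differ by at most $(K!)^2\eta\le\eta^{1/2}$. This proves the first claim. With (4) for $j=1$, it gives $|g_1(\tilde u_i)-g_1(u_i)|\le C\bar\eta$. The second claim follows from (5). □

### 3.2 Designs in general position

**Lemma 4.** *Let $a,b\ge0$, and let $h$ be twice continuously differentiable on $I=[s,s+a+b]$. Suppose that, for some reals $t,\tilde a,\tilde b$,*
$$|h(s+ia+i'b)-(t+i\tilde a+i'\tilde b)|\le\tau\qquad\text{for }i,i'\in\{0,1\}.$$
*Then:*

*(i) if $h''$ has no zero in $I$, then $|b\tilde a-a\tilde b|\le2\tau(a+b)$;*

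*(ii) in all cases, $|b\tilde a-a\tilde b|\le2\tau(a+b)+(a+b)^3\max_I|h''|$.*

*Proof.* One has
$$\int_s^{s+b}[h(x+a)-h(x)]\,dx=\int_s^{s+a}[h(x+b)-h(x)]\,dx.$$
In case (i), both integrands are monotone. The first is within $2\tau$ of $\tilde a$ at both ends, hence throughout, and the second is likewise within $2\tau$ of $\tilde b$. This proves (i).

For (ii), write $h(s+a)-h(s)=ah'(x_1)$ and $h(s+b)-h(s)=bh'(x_2)$, and use $|h'(x_1)-h'(x_2)|\le(a+b)\max_I|h''|$. □

We now count parallelograms. For an integer $J\ge1$, let $\ell_J$ be the smallest number such that $n$ linearly independent vectors $D\in\mathbb Z^r$ satisfy
$$\|D\|_\infty\le J,\qquad|\omega'\Xi D|\le\ell_J.$$
Under H3, $0<\ell_J\le C$. Let $N_J(\omega)$ be the number of intervals $[i\ell_J,(i+1)\ell_J)$, $i\in\mathbb Z$, that contain some $\omega'\Xi D$ with $D\in\{2J,\dots,3J\}^r$. This number is unchanged if $\omega$ is multiplied by a positive scalar.

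**Lemma 5.** *Under H3, $N_J(\omega)\ge J^{r-n+1}$ for all $\omega$ and $J$. For almost every $(X,\omega)$, one has $N_J(\omega)\ge J^{m-1-o(1)}$.*

*Proof.* By the minimality of $\ell_J$, the differences between grid points assigned to one interval span a space of dimension at most $n-1$. These points are then determined by some $n-1$ of their coordinates, so there are at most $(J+1)^{n-1}$ of them. The grid has $(J+1)^r$ points, which proves the first claim.

For almost every $(X,\omega)$ we have $r=m-1$. The convergence half of the Khintchine–Groshev theorem, which is a Borel–Cantelli argument, also gives for every $\epsilon>0$
$$|\omega'\Xi D|\ge c_\epsilon\|D\|_\infty^{-(r-1)-\epsilon},\qquad D\in\mathbb Z^r\setminus\{0\}.\tag{7}$$
The convex body $\{\|D\|_\infty\le T,\ |\omega'\Xi D|\le T^{1-r}\}$ has volume at least $c$. By (7), its first successive minimum is at least $c_\epsilon T^{-\epsilon/r}$. Minkowski's second theorem [3] bounds the product of the volume and the $r$ successive minima by $2^r$. The last minimum is thus at most $C_\epsilon T^\epsilon$.

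Taking $T=J^{1-2\epsilon}$ gives $\ell_J\le J^{1-r+C\epsilon}$ for large $J$. By (7) again, each interval receives at most $J^{C\epsilon}$ grid points. Here $C$ depends only on $r$, and $\epsilon$ is arbitrary. □

**Lemma 6.** *Assume H3. Suppose that $N_J(\omega)\ge J^\rho$ for all $J\ge J_0$, where $\rho\ge3/2$. Then*
$$\sin(\tilde\omega,\omega)\le\eta\exp\{C\varphi_\rho(1/\eta)\}.$$
*The constant and the required smallness of $\eta$ depend on $\omega$ only through $\rho$ and $J_0$.*

*Proof.* Assume $\delta>0$, and set $v=(\tilde w-w)/\delta$. Take $J=\lceil C_0(L/\log L)^{1/\rho}\rceil$, with $C_0$ chosen below, and $j=5rJ$. To $D\in\{0,\dots,5J\}^r$ associate the count vector
$$y(D)=\Big(j-\sum_iD_i,\ D_1,\dots,D_r,\ 0,\dots,0\Big).$$
Write $u'y(D)=s(D)$ and $\tilde u'y(D)=s(D)+\delta t(D)$. The functions $s$ and $t$ are affine, with linear parts $w'\Xi D$ and $v'\Xi D$, and they are bounded by $CJ$.

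By Lemma 3, $\delta$ is smaller than any fixed power of $1/J$. By (5),
$$g_j(s+\delta t)-g_j(s)=\delta t\,g_j'(s)\,(1+O(\delta J)).$$
Together with (4), this gives
$$|h_j(s(D))-\delta t(D)|\le\tau:=C\delta^2J^2+C^J\eta_j.\tag{8}$$

Let $D_1,\dots,D_n$ realize $\ell_J$, with signs such that $w'\Xi D_l\ge0$. Since $z'v=0$ and $z'w=1$, the vectors $w,v$ span an area of at least $c$. Complete them with an orthonormal basis of their orthogonal complement, and apply these $n$ linear forms to the columns $\Xi D_l$. Expand the resulting determinant along its first two rows. By H3, after renumbering, the numbers
$$a=w'\Xi D_1,\quad b=w'\Xi D_2,\quad\tilde a=\delta v'\Xi D_1,\quad\tilde b=\delta v'\Xi D_2$$
satisfy, with $\gamma_1=\gamma+n$,
$$|b\tilde a-a\tilde b|\ge\delta J^{-\gamma_1},\qquad a+b\le C.\tag{9}$$

If $C^J\eta_j\ge\delta J^{-\gamma_1-1}$, then $\delta\le J^{CJ}\eta$. This is the desired bound, since $J\log J$ has the order of $\varphi_\rho(1/\eta)$.

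Otherwise $\tau\le2\delta J^{-\gamma_1-1}$. For each $D\in\{2J,\dots,3J\}^r$, inequality (8) applies at $D$, $D+D_1$, $D+D_2$ and $D+D_1+D_2$. By (9) and Lemma 4(i), $h_j''$ has a zero in $[s(D),s(D)+a+b]$.

Among the intervals counted by $N_J$, keep those whose indices lie in the most frequent class modulo 4, and choose one $D$ for each. The corresponding intervals $[s(D),s(D)+a+b]$ are disjoint. Hence $W_j$ has at least $N=\lceil J^\rho/4\rceil$ distinct zeros in $[-CJ,CJ]$.

The remainder formula of Lagrange interpolation, with (5) and (6), gives on that interval
$$|h_j''|\le C^{J+N}(CJ)^N/N!\le\exp(-cJ^\rho\log J).$$
Lemma 4(ii) and (9) now imply $\delta\le CJ^{\gamma_1}\exp(-cJ^\rho\log J)$. This is at most $\eta$ when $C_0$ is large enough. □

### 3.3 Arbitrary designs

When $r=n$, Lemma 5 guarantees only about $J$ zeros on an interval of length about $J$, which is not enough. We then look for several zeros in each cluster of nearly equal scores.

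Two facts will be used here and in Section 4. First, let $\Omega$ be a monic polynomial whose roots lie inside a union $\Gamma$ of circles bounding disjoint discs, and let $\phi$ be analytic on these closed discs. Hermite's formula [9] states that the polynomial interpolating $\phi$ at the roots, with multiplicities, is
$$P(s)=\frac1{2\pi\mathrm i}\oint_\Gamma\frac{\phi(\zeta)}{\Omega(\zeta)}\,\frac{\Omega(\zeta)-\Omega(s)}{\zeta-s}\,d\zeta.\tag{10}$$

Second, fix $0<r_0\le1/4$. Suppose that the roots form $K+1$ groups of equal size, lying within $r_0/2$ of $K+1$ consecutive integers. Then, on the circles of radius $r_0$ about these integers,
$$|\Omega(\zeta)|\ge(K/C)^{\deg\Omega}.\tag{11}$$
Indeed, a root near $a'$ is at distance at least $c(1+|a-a'|)$ from the circle about $a$, and $\prod_{a'}(1+|a-a'|)\ge K!/2^K$.

**Lemma 7.** *For every design satisfying H2, $\sin(\tilde\omega,\omega)\le\eta^{c\psi(1/\eta)}$.*

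*Proof.* Set $R_*=\lceil(\log L/\log\log L)^{1/2}\rceil$ and $Q=R_*^2$. Fix an item $i\ne i_0,i_1$. It suffices to prove $|\tilde u_i-u_i|\le\exp(-cL/R_*)$.

*Step 1: a near tie.* By Dirichlet's theorem, there are integers $1\le q\le Q$ and $0\le q'\le q$ such that $\epsilon=qu_i-q'$ has modulus at most $1/Q$. Put $\tilde\epsilon=q\tilde u_i-q'$, so that $|\tilde u_i-u_i|\le|\tilde\epsilon-\epsilon|$.

Apply (4) in layer $Q$ to a vector with $q'$ counts at $i_1$, and to a vector with $q$ counts at $i$. In both, the remaining counts are placed at $i_0$. This gives
$$g_Q(q'+\tilde\epsilon)-g_Q(q'+\epsilon)=(f_Q-g_Q)(q'+\epsilon)-(f_Q-g_Q)(q')+O(\eta_Q).$$
By (5) and Lemma 3,
$$|\tilde\epsilon-\epsilon|\le\bar\eta^{1/2}|\epsilon|+\eta^{1/2}.$$
If $|\epsilon|\le\eta^{1/(8R_*)}$, we are done. Otherwise write $\tilde\epsilon=(1+\kappa)\epsilon$. Then
$$|\kappa|\le\exp(-c_1L/\log L),\tag{12}$$
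and it remains to improve this bound on $\kappa$.

*Step 2: zeros in clusters.* Let $K=\lfloor c_2L/\log L\rfloor$, with $c_2\le1/40$ chosen in Step 3. We work in layer $j=3K$ and omit the index $j$. Note that $\eta_j\le\eta^{3/4}$. Let $R$ be an integer with $3\le R\le R_*$, and put $N=(K+1)(R-2)$.

For integers $a\in[K,2K]$ and $b\in[0,R-1]$, place $a-bq'$ counts at $i_1$, $bq$ counts at $i$, and the rest at $i_0$. By (4), the function
$$E_a(\xi)=f(a+\xi)-g(a+(1+\kappa)\xi)$$
has modulus at most $\eta^{3/4}$ at the $R$ points $\xi=b\epsilon$. Let $P_a$ be its Lagrange interpolant at these points, and put $r_0=\min(1/4,1/(2B_1))$. On the disc $|\xi|\le2r_0$,
$$|P_a(\xi)|\le R|\epsilon|^{-R}\eta^{3/4}\le\eta^{1/2}.$$
Taylor's formula in $\kappa$, and (5), give
$$\frac{E_a(\xi)-P_a(\xi)}{g'(a+\xi)}=h(a+\xi)-\kappa\xi-e_a(\xi).\tag{13}$$
Here $e_a$ is analytic on this disc, real on the real axis, and bounded by $\tau=C^K(\kappa^2+\eta^{1/2})$.

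The function (13) vanishes at the $R$ points $b\epsilon$. By Rolle's theorem, $W(s)$ equals $g'(s)^3e_a''(s-a)$ at $R-2$ distinct points within $R/Q\le r_0/2$ of $a$.

Let $P$ interpolate $W$ at these $N$ points. We can compute $P$ from (10), taking $\phi(s)=g'(s)^3e_a''(s-a)$ on the disc of radius $r_0$ about $a$. By (11) and Cauchy's estimate, $|P|\le C^N\tau$ on $[K,2K]$. On the same interval, (6) gives
$$|W-P|\le C^N(K+1)^N/N!\le(C/R)^N.$$
Thus $|h''|\le C^N(\tau+R^{-N})$ there.

Now take $a=K+1$. By (13) and Rolle's theorem, $h'=\kappa+O(\tau)$ at a point near $a$. Also $h(a)=e_a(0)$ and $h(a+1)=e_{a+1}(0)$, so $h'=O(\tau)$ at a point of $[a,a+1]$. Comparing these two values gives
$$|\kappa|\le C_1^N\big(\kappa^2+\eta^{1/2}+R^{-N}\big),\tag{14}$$
where $C_1\ge2$ depends neither on $R$ nor on $c_2$.

*Step 3: choice of $R$.* Let $R_0=\lceil C_1^8\rceil$. By (12), we can fix $c_2$ so small that $|\kappa|\le C_1^{-2N}$ when $R=R_0$. Take the largest $R\in[R_0,R_*]$ for which this inequality holds. The term in $\kappa^2$ in (14) is then at most $|\kappa|/2$. Since $N=o(L)$,
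$$|\kappa|\le\eta^{1/3}+2R^{-7N/8}\le C_1^{-4N}.$$
Replacing $R$ by $R+1$ at most doubles $N$, so maximality forces $R=R_*$. Finally, $KR_*\log R_*$ has the order of $L/R_*$. The first inequality in the last display therefore gives $|\kappa|\le\exp(-cL/R_*)$. □

### 3.4 Convergence rates

**Theorem 1.** *Assume H1 and H2, with $m$ fixed. For all large $d$:*

*(i) For every design,*
$$\sup_{\omega,G}E\sin(\hat\omega,\omega)\le d^{-c\psi(d)}.$$

*(ii) If $r>n$ and H3 holds, then*
$$\sup_{\omega,G}E\sin(\hat\omega,\omega)\le d^{-1/2}\exp\{C\varphi_{r-n+1}(d)\}.$$

*(iii) For almost every $(X,\omega)$,*
$$\sup_GE\sin(\hat\omega,\omega)\le d^{-1/2}\exp\{(\log d)^{1/(m-1)+o(1)}\}.$$

*Proof.* Let $\eta$ be the larger of $1/d$ and $\|p_{\hat\omega,\hat G}-p_{\omega,G}\|_1$. The true and estimated pairs are $\eta$-close, and $E\eta^2\le C(\log d)^m/d$ by Lemma 2.

The event $\eta>d^{-1/4}$ has probability at most $d^{-1/2+o(1)}$. Outside it, the pairs are $d^{-1/4}$-close, and Lemma 7 proves (i).

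For (ii), use Lemmas 5 and 6 with $\rho=r-n+1\ge2$. Since $\eta\ge1/d$, they give
$$\sin(\hat\omega,\omega)\le C\eta\exp\{C\varphi_\rho(d)\}.$$
This inequality is trivial when $\eta$ is not small. Taking expectations proves (ii). The same argument with $\rho=m-1-\epsilon$, for every $\epsilon\in(0,1/2)$, proves (iii). □

## 4. Optimality of the rates

Call two sequences of parameter pairs *indistinguishable* if the total variation distance between the corresponding laws of $Y$ tends to zero. By the triangle inequality, every estimator then has, under one of the two pairs, an expected error of at least $(1/2-o(1))\sin(\tilde\omega,\omega)$.

### 4.1 Construction of indistinguishable pairs

For a function $V$ on an interval, write $\widehat V(s)=\int e^{\alpha s}V(\alpha)\,d\alpha$.

**Lemma 8.** *Fix an interval $I$ of length $0<|I|\le1$. Let $\Omega$ be monic of degree at most $N$, with roots in $[-N,N]$. Consider disjoint closed discs of radius at most $1/4$, centred at the distinct roots, and suppose that $|\Omega|\ge A$ on their boundaries. Let $\phi$ be analytic on these discs and real on the real axis. Then there is a real function $V$ on $I$ such that $\widehat V-\phi$ vanishes at the roots, with multiplicities, and*
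$$\sup|V|\le(CN)^NA^{-1}\sup|\phi|.$$

*Proof.* Let $\beta$ be the density of the mean of $N$ independent uniform variables on $I$. For $l<N$, its weak derivative of order $l$ is bounded by $(CN)^{l+1}$. If $\alpha_0$ is the centre of $I$, then
$$\widehat\beta(\zeta)=e^{\alpha_0\zeta}(\sinh x/x)^N,\qquad x=|I|\zeta/(2N).$$
On the discs $|x|\le1$, so $|\widehat\beta|\ge C^{-N}$.

Let $P$ be the interpolant (10) of $\phi/\widehat\beta$, and set $V=P(-\partial_\alpha)\beta$. Integration by parts gives $\widehat V=P\widehat\beta$, as required. If $s_1,s_2,\dots$ are the roots, then
$$\frac{\Omega(\zeta)-\Omega(s)}{\zeta-s}=\sum_l\prod_{i<l}(s-s_i)\prod_{i>l}(\zeta-s_i).$$
Each term, with $s$ replaced by $-\partial_\alpha$ and applied to $\beta$, is bounded by $(CN)^N$. The number of terms and the length of the contour are $O(N)$, and are absorbed in $C^N$. □

Fix $w_0\ne0$. For $w$ near $w_0$, we use the scores $u_i=(x_i-x_1)'w$. The means $\exp(\mu+\alpha u_i)$ are those of model (1) with direction $w/\|w\|$, intercept $\mu-\alpha x_1'w$ and loading $\alpha\|w\|$. Fix a rectangle $I_1\times I_2$, with sides at most one, that this change of parameters maps into $[-B,B]\times[b_0,B]$ for all $w$ near $w_0$. Every probability distribution on this rectangle is then admissible.

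For a function $Z$ on the rectangle, set
$$F_Z(j,s)=\iint e^{\mu j+\alpha s}Z(\mu,\alpha)\,d\mu\,d\alpha,$$
and write $F$ when $Z=1$. From now on $K=\lceil3\log d/\log\log d\rceil$, so that $K!=d^{3+o(1)}$ and $C^K=d^{o(1)}$.

**Lemma 9.** *Let $w,\tilde w\to w_0$ have scores $u,\tilde u$, and let $|Z|\le1/2$. Put*
$$e_j=\max_{|y|=j}\big|F(j,u'y)+F_Z(j,u'y)-F(j,\tilde u'y)\big|.$$
*Suppose that $\sum_{j\le K}C^je_j^2/j!=o(1/d)$ for every fixed $C$. Then the directions of $w$ and $\tilde w$ belong to indistinguishable pairs. The distribution paired with $\tilde w$ depends only on $\tilde w$ and the rectangle.*

*Proof.* Take the densities on the rectangle that are proportional to
$$(1+Z)\exp\Big(\sum_ie^{\mu+\alpha u_i}\Big)\qquad\text{and}\qquad\exp\Big(\sum_ie^{\mu+\alpha\tilde u_i}\Big).$$
By (2), the two probability functions are proportional to
$$p_*(y)=(F+F_Z)(|y|,u'y)/y!\qquad\text{and}\qquad\tilde p_*(y)=F(|y|,\tilde u'y)/y!.$$
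In layer $j$ we have $F(j,\tilde u'y)\ge C^{-j-1}$ and $\sum_y1/y!=m^j/j!$. Hence
$$\sum_y\big(\sqrt{p_*}-\sqrt{\tilde p_*}\big)^2\le\sum_y\frac{(p_*-\tilde p_*)^2}{\tilde p_*}\le\sum_j\frac{C^{j+1}e_j^2}{j!}.$$
Since $e_j\le C^{j+1}$, the terms with $j>K$ contribute at most $d^{-3+o(1)}$. The sum is thus $o(1/d)$.

The mass of $\tilde p_*$ is at least $c$, so normalizing multiplies this squared distance by at most $C$. The squared Hellinger distance for one target is $o(1/d)$, and that for $d$ independent targets tends to zero. □

### 4.2 Lower bounds

**Theorem 2.** *Assume H1 and H2, with $m$ fixed. For all large $d$:*

*(i) If $r=n$, every estimator $\check\omega$ satisfies*
$$\sup_{\omega,G}E\sin(\check\omega,\omega)\ge d^{-C\psi(d)}.$$

*(ii) If $r>n$ and H3 holds, every estimator satisfies*
$$\sup_{\omega,G}E\sin(\check\omega,\omega)\ge d^{-1/2}\exp\{c\varphi_{r-n+1}(d)\}.$$

*(iii) For almost every $(X,\omega)$, there are a fixed $G\in\mathcal G$ and pairs $(\omega_d,G_d)$, indistinguishable from $(\omega,G)$, such that*
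$$\sin(\omega_d,\omega)\ge d^{-1/2}\exp\{c\varphi_{m-1}(d)\}.$$

*Proof of (i).* Here $\Xi$ is invertible, and each $x_i-x_1$ is a rational combination of its columns. Suitable multiples of the first two rows of $\Xi^{-1}$ give independent vectors $w_0,v$ such that all $(x_i-x_1)'w_0$ and $(x_i-x_1)'v$ are integers. Set $R=\lceil1/\psi(d)\rceil$ and $\epsilon=d^{-1/R}$. For $\kappa\in(0,1)$ to be chosen, take
$$w=w_0+\epsilon v,\qquad\tilde w=w_0+(1+\kappa)\epsilon v.$$
For $|y|\le K$, we then have
$$u'y=a+\epsilon b,\qquad\tilde u'y=a+(1+\kappa)\epsilon b,$$
with integers $|a|,|b|\le K_1:=\lceil CK\rceil$.

Let $g(s)=\int_{I_2}e^{\alpha s}d\alpha$. Apply Lemma 8 on $I_2$, with $\Omega(s)=\prod_{|a|\le K_1}(s-a)^R$ and $N=R(2K_1+1)$. On the disc of radius $1/4$ about $a$, take
$$\phi(a+\xi)=g(a+(1+\kappa)\xi)-g(a+\xi).$$
Here $|\phi|\le\kappa C^K$. By (11), the resulting function satisfies $\sup|V|\le\kappa C^K(CR)^N$. This is at most $1/2$ for $\kappa=\exp(-C_2RK\log R)$, with $C_2$ large enough.

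Set $Z(\mu,\alpha)=V(\alpha)$. The function $\widehat V(a+\xi)-\phi(a+\xi)$ is bounded by $C^K$ for $|\xi|\le1/4$, and vanishes to order $R$ at zero. By Schwarz's lemma, for $j\le K$,
$$e_j\le C^K(4K_1\epsilon)^R=d^{-1+o(1)}.$$
Lemma 9 therefore applies. The two directions are at distance at least $c\kappa\epsilon$, and
$$\log\frac1{\kappa\epsilon}=\frac{\log d}R+C_2RK\log R\le C\psi(d)\log d.$$

*Common part of (ii) and (iii).* Let $\rho=r-n+1$ in (ii), and $\rho=m-1$ in (iii). In both cases $\rho\ge2$. For a small $c_0>0$, set
$$J=\big\lfloor c_0(\log d/\log\log d)^{1/\rho}\big\rfloor,\qquad\delta=d^{-1/2}(J!)^{1/3}.$$
Then $\delta=d^{-1/2}\exp\{\Theta(\varphi_\rho(d))\}=d^{-1/2+o(1)}$. We will take $w-\tilde w=\pm\delta v$, for a unit vector $v\perp w_0$. The two directions are then at a distance of order $\delta$.

By Lemma 8 and (11), there are functions $U_j$ on $I_1$ such that
$$\sup|U_j|\le C^K,\qquad\widehat U_j(l)=\mathbf 1\{l=j\}\quad\text{for }l=0,\dots,K.$$
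We use $Z(\mu,\alpha)=\sum_{j\le J}U_j(\mu)V_j(\alpha)$. Thus $F_Z(j,\cdot)=\widehat V_j$ for $j\le J$, and $F_Z(j,\cdot)=0$ for $J<j\le K$. In the latter layers $e_j\le C^j\delta$, so their contribution to the sum in Lemma 9 is at most
$$\delta^2C^J/J!=o(1/d).$$

Each $V_j$ will come from Lemma 8, with at most $CJ^\rho$ simple or double roots. These roots will lie in $[-CJ,CJ]$, and distinct ones will be at least $J^{-C}$ apart. Use discs whose radius is a quarter of this separation bound. The factor $(CN)^N/A$ in Lemma 8 is then at most
$$\exp(CJ^\rho\log J)\le d^{1/20},\tag{15}$$
provided that $c_0$ is small enough. It remains to choose the $V_j$ so that $\sup|Z|\to0$ and $e_j\le d^{-3/5}$ for $j\le J$.

*Proof of (ii).* Let $w_0$ be a unit vector orthogonal to the first $n-1$ columns of $\Xi$. Put $\epsilon=d^{-1/4}$, $w=w_0+\epsilon v$ and $\tilde w=w_0+(\epsilon+\delta)v$. Writing $S=\sum_iy_i(x_i-x_1)$, $\sigma=w_0'S$ and $t=v'S$, we have
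$$u'y=\sigma+\epsilon t,\qquad\tilde u'y=\sigma+(\epsilon+\delta)t.$$

There is a fixed integer $q\ge1$ such that, for $|y|\le J$, one has $qS=\Xi D$ with $D\in\mathbb Z^r$ and $\|D\|_\infty\le CJ$. The value $\sigma$ depends only on the last $\rho$ coordinates of $D$, so it takes at most $CJ^\rho$ values. Distinct values are at least $cJ^{-\gamma}$ apart. To see this, apply H3 to the first $n-1$ coordinate vectors and the difference of two such $D$; the determinant is a fixed multiple of the difference of the two values.

In layer $j\le J$, use each value $\sigma$ as a double root, with
$$\phi(s)=(\delta/\epsilon)\,(s-\sigma)\,\partial_sF(j,\sigma)$$
on its disc. By (15), $\sup|V_j|$ and $\sup|Z|$ are at most $(\delta/\epsilon)d^{1/10}=o(1)$. Taylor's formula gives
$$\widehat V_j(\sigma+\epsilon t)=\delta t\,\partial_sF(j,\sigma)+O(C^J\delta\epsilon\,d^{1/10}),$$
$$F(j,\sigma+(\epsilon+\delta)t)-F(j,\sigma+\epsilon t)=\delta t\,\partial_sF(j,\sigma)+O(C^J\delta\epsilon).$$
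Hence $e_j\le d^{-13/20+o(1)}$ for $j\le J$, and Lemma 9 applies.

*Proof of (iii).* Take $\tilde w=w_0=\omega$ and $w=\omega+\delta v$. By (7), the numbers $u'y$ in a layer $j\le J$ are distinct and at least $J^{-m}$ apart, for large $d$. There are at most $(J+1)^{m-1}$ of them. Use them as simple roots, with $\phi$ equal to the constant $F(j,\tilde u'y)-F(j,u'y)$ on the disc about $u'y$.

Then $e_j=0$ for $j\le J$, and $\sup|Z|\le\delta d^{1/10}=o(1)$ by (15). Lemma 9 applies, and the distribution paired with $\omega$ does not depend on $d$. □

Theorems 1 and 2, together with Lemma 1, establish the table of Section 1.

## 5. Relation with overdispersed and fixed-parameter models

The upper bounds do not require the Poisson likelihood. Suppose that each mean in (1) is multiplied by an independent gamma variable $\Gamma_{ik}$, of mean one and known fixed shape. The targets are then negative binomial, with a logarithmic link. We also allow $\Gamma_{ik}=1$.

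**Corollary 1.** *In this model, under H1 and H2, there is an estimator satisfying the three bounds of Theorem 1, each under its own conditions on the design. The same holds if the $\theta_k$ are unknown constants whose empirical distribution $G$ belongs to $\mathcal G$.*

*Proof.* Take $\nu=G$ in the definition of $M$. This measure has the three properties used in Section 3. Let $\hat M(y)$ be the average over the targets of
$$\prod_i\frac{Y_{ik}(Y_{ik}-1)\cdots(Y_{ik}-y_i+1)}{E\,\Gamma_{ik}^{y_i}}.$$
It is unbiased for $M(y)$. The denominators are at least one, and the counts have a uniformly bounded exponential moment. Hence $\operatorname{Var}\hat M(y)\le C^{|y|+1}(y!)^2/d$, and summation over $y$ gives
$$E\sup_y\frac{|\hat M(y)-M(y)|^2}{(|y|!)^4}\le\frac Cd.$$
Choose a parameter pair that minimizes $\sup_y|\hat M(y)-\tilde M(y)|/(|y|!)^2$ to within $1/d$. It is $\eta$-close to the true pair, with $E\eta^2\le C/d$. The proof of Theorem 1 then applies unchanged. □

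We do not claim matching lower bounds for the models of this section.

## 6. Conclusion

In rank-one Poisson regression with bounded parameters, adding targets is enough to recover the shared direction from any design of full rank. The speed depends on the spare items that bring rationally independent regressor differences. With none, the minimax risk decreases more slowly than any power of $d$. With one in general position, it is $d^{-1/2+o(1)}$. Each further such item lowers the exponent $1/(r-n+1)$ in the remaining factor, but this factor never becomes bounded. One likelihood estimator attains these rates without knowing which case holds.

The results are asymptotic, and they are sharp only up to constants in the exponents. These constants depend on the design, so the theorems do not say how large $d$ must be before the rounding of real regressors to rational values matters. We have not studied the computation of the estimator. Higher ranks, unknown item intercepts and unknown dispersions remain to be treated.
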